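# Optimal Approximation Ratios, under Randomized ETH, for Balanced and Unbalanced Bisection Problems with Positive Semidefinite Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study MAX $(a,b,c,d)$-BISECTION and its unbalanced versions when the weight matrix is positive semidefinite. The weights may have either sign. One side of the partition must contain exactly $qn$ of the $n$ vertices, for a fixed rational $0<q<1$. For every *convex* problem of the family, including DENSE-SUBGRAPH and UNCUT, we give a randomized polynomial time algorithm with ratio arbitrarily close to
$$\alpha(q)=\frac{\varphi(\Phi^{-1}(q))^2}{q(1-q)},$$
where $\varphi$ and $\Phi$ are the standard normal density and distribution function. As $\alpha(\frac12)=\frac2\pi$, Nesterov's ratio survives the bisection constraint. We also prove that, under the randomized Exponential Time Hypothesis (ETH), the ratio $\alpha(q)$ is best possible for *every* $q$. The reduction starts from the problem of finding a product state accepted by a measurement. It uses neither the Unique Games Conjecture nor the Small-Set Expansion Hypothesis. For UNCUT with positive semidefinite weights and $k$ equal parts, we show under the same hypothesis that the best ratio is $(2+o_k(1))\frac{\ln k}{k}$.

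## 1 Introduction

Two basic results of semidefinite approximation concern partitions of a set into two parts of unrestricted sizes. Goemans and Williamson [GW95] approximate MAX CUT within 0.878. Nesterov [Nes98] approximates the maximum of any positive semidefinite quadratic form on $\{-1,1\}^n$ within $\frac2\pi$. Briët, Regev and Saket [BRS17] show that improving on $\frac2\pi$ is NP-hard.

Much less is known when the sizes of the parts are prescribed. Frieze and Jerrum [FJ97], Ye [Ye01], and Halperin and Zwick [HZ02] round first and repair the sizes afterwards, at a considerable cost. The last of these papers introduces the family MAX $(a,b,c,d)$-BISECTION and treats its members together. Raghavendra and Tan [RT12] make the repair cheap by using the Lasserre hierarchy, and Austrin, Benabbas and Georgiou [ABG16] improve their rounding. These graph algorithms are analyzed edge by edge, for nonnegative weights.

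Matching hardness results are known only in special cases (see [ABG16], [AS19], and the discussion in [BHPZ25]). The difficulty is greatest for problems, such as DENSE-SUBGRAPH and UNCUT, that reward keeping vertices together. In a gadget reduction, a solution may obey the size constraint globally while violating it in every gadget. The usual remedy is to assume the Small-Set Expansion Hypothesis, and even then the known reductions lose constant or logarithmic factors [RST12], [GL23].

We determine the best ratio in Nesterov's setting, for every prescribed proportion $q$, assuming randomized ETH. It is the constant $\alpha(q)$ of the abstract. As far as we know, this ratio was not previously determined for any $q$. Our results concern positive semidefinite weights, and they do not change the known ratios for graphs with arbitrary nonnegative weights.

The problem has been studied under other names. It is the two-cluster kernel clustering problem of Khot and Naor [KN09], with cluster sizes prescribed. Geometrically, it asks for the $qn$ vectors, out of $n$ given ones, with the longest sum. For centered vectors this length measures the *resilience* of a data set [SCV18], for which Hopkins and Li [HL19] prove hardness under the Small-Set Expansion Hypothesis. Bhattiprolu, Lee and Naor [BLN21] study quadratic maximization over general convex bodies, up to constant factors.

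## 2 Bisection Problems with Positive Semidefinite Weights

Let $W=(w_{ij})$ be a rational positive semidefinite $n\times n$ matrix. For $S,T\subseteq[n]$ write $w(S,T)=\sum_{i\in S,\,j\in T}w_{ij}$, diagonal entries included. Fix a rational $0<q<1$, and assume that $qn$ is an integer. The problem PSD $(a,b,c,d;q)$ asks for a set $S$ of size $qn$, with complement $T$, that maximizes
$$a\,w(S,S)+b\,w(S,T)+c\,w(T,S)+d\,w(T,T).$$
We call a rational quadruple $(a,b,c,d)$ *convex* if
$$a,d\ge0,\qquad (b+c)^2\le 4ad,\qquad a+d>b+c .$$
Given the first two conditions, the third only excludes objectives that do not depend on $S$. DENSE-SUBGRAPH is $(1,0,0,0)$ and UNCUT is $(1,0,0,1)$. Both are convex.

Let $I(p)=\varphi(\Phi^{-1}(p))$, with $I(0)=I(1)=0$, so that $\alpha(q)=I(q)^2/(q(1-q))$. The ratio of a randomized algorithm refers to the expected value of its output. By *randomized ETH* we mean that no bounded-error algorithm decides 3-SAT instances with $m$ clauses in time $2^{o(m)}$ (see [IPZ01]).

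**Theorem 1.** *For every convex $(a,b,c,d)$, every rational $0<q<1$ and every $\epsilon>0$, the problem PSD $(a,b,c,d;q)$ has a randomized polynomial time algorithm with ratio $\alpha(q)-\epsilon$.*

**Theorem 2.** *Assume randomized ETH. For every convex $(a,b,c,d)$, every rational $0<q<1$ and every $\epsilon>0$, the problem PSD $(a,b,c,d;q)$ has no randomized polynomial time algorithm with ratio $\alpha(q)+\epsilon$. The same holds for running time $s^{O(\log^{1-\gamma}s)}$ on inputs of size $s$, for any fixed $0<\gamma<1$.*

Some values are shown in Table 1. As $q\to0$ we have $\alpha(q)\sim 2q\ln(1/q)$.

| $q$ | 0.5 | 0.4 | 0.3 | 0.2 | 0.1 | 0.01 |
|---|---|---|---|---|---|---|
| $\alpha(q)$ | 0.6366 | 0.6219 | 0.5757 | 0.4899 | 0.3422 | 0.0718 |
| $\lambda(q)$ | 0.6366 | 0.6354 | 0.6315 | 0.6237 | 0.6086 | 0.5670 |

**Table 1.** The ratio $\alpha(q)$ and the parameter $\lambda(q)$ of the algorithm. No proof relies on these numerical values.

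The problem PSD $k$-UNCUT asks for a partition into $k$ sets $S_1,\dots,S_k$ of size $n/k$ that maximizes $\sum_\ell w(S_\ell,S_\ell)$.

**Theorem 3.** *For every fixed $k$, PSD $k$-UNCUT has a randomized polynomial time algorithm with ratio $(2-o_k(1))\frac{\ln k}{k}$. Under randomized ETH, no such algorithm has a constant ratio larger than $\alpha(\frac1k)=(2+o_k(1))\frac{\ln k}{k}$, even when the rows of $W$ sum to zero.*

Without the size constraints, matrices with zero row sums admit a ratio above $\frac{9}{8\pi}$ for every $k\ge3$ [KN09]. Equal sizes are therefore free for two parts and, under randomized ETH, very costly for many parts.

## 3 Techniques

### 3.1 Conditioning the relaxation

We start from a semidefinite solution in which most pairs of vertices are nearly uncorrelated. This step is due to Raghavendra and Tan [RT12] and to Barak, Raghavendra and Steurer [BRS11]. It gives each vertex a probability $p_i$ of belonging to $S$, and a vector $v_i$ of length $\sqrt{p_i(1-p_i)}$.

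### 3.2 Mixing two threshold rules

There are two obvious ways to round to a set of size about $qn$. One, used in [RT12], selects vertex $i$ with probability $p_i$. The other selects every vertex with probability $q$. Both are linear bias rules in the spirit of [ABG16]. We toss one coin to choose between them. The mixture is optimal because $I(p)$, which is concave in $p$, is *convex* as a function of $\sqrt{p(1-p)}$.

### 3.3 Rotating each vector separately

Since the weights have both signs, an edge by edge analysis is not available. We use the projection argument of Rietz (see [AN06]), which needs the linear part of the rounding to be the same multiple of $v_i$ for all $i$. We arrange this by outward rotations [Nes98], [Zwi99], [Ye01], with a different angle for each vertex.

### 3.4 Hiding a direction in Gaussian space

The vertices of our hard instances are Gaussian points $g$, and each carries a vector of polynomials in $g$. In a satisfiable instance these polynomials can approximate any function of $g\cdot y$, for a hidden direction $y$. In an unsatisfiable instance every unit linear combination of them is almost normally distributed. There are no gadgets, so the size constraint cannot be evaded locally.

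We start from a theorem of Harrow and Montanaro [HM13]. Barak et al. [BBH+12] use that theorem to show that fourth moments of linear forms are hard to maximize. We need control of the whole distribution, which comes from the central limit theorem for Gaussian polynomials [NP05], [PT05]. A closely related limit theorem is used algorithmically by De and Servedio [DS14].

## 4 The Approximation Algorithm

We first put all convex problems in one form. Write $w_{ij}=z_i\cdot z_j$. Choose $\beta_1,\beta_0\in\mathbb R^2$ with $\|\beta_1\|^2=a$, $\|\beta_0\|^2=d$ and $\beta_1\cdot\beta_0=\frac{b+c}2$. If $x$ is the indicator vector of $S$, then the objective equals $\|\sum_i z_i\otimes\beta_{x_i}\|^2$. This has the form $\|F(x)\|^2$, where
$$F(x)=u_0+\sum_{i=1}^n x_iu_i .$$
Let $\bar u$ be the average of $u_1,\dots,u_n$. Subtracting $\bar u$ from each of them, and adding $qn\bar u$ to $u_0$, does not change $F$ on feasible sets. We may therefore assume that
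$$\sum_{i=1}^n u_i=0. \tag{1}$$

Let $\mathrm{OPT}$ be the optimal value and let $P=\{x\in[0,1]^n:\sum_i x_i=qn\}$. The vertices of $P$ are the feasible solutions, so $\|F\|\le\sqrt{\mathrm{OPT}}$ throughout $P$. In particular $\|u_i\|\le2\sqrt{\mathrm{OPT}}$ for all $i$. Inverse polynomial precision thus suffices in all computations, and we ignore numerical errors, as is customary.

The following form of the conditioning step is proved in Appendix A.

**Lemma 1.** *For every fixed $R\ge1$ one can sample, in polynomial time, a point $p\in P$ and vectors $v_1,\dots,v_n$ with $\|v_i\|^2=p_i(1-p_i)$, such that*
$$\mathbb E\Big[\|F(p)\|^2+\sum_{i,j}(u_i\cdot u_j)(v_i\cdot v_j)\Big]\ge \mathrm{OPT},\qquad \mathbb E\Big[\frac1{n^2}\sum_{i,j}(v_i\cdot v_j)^2\Big]\le\frac1R .$$

The algorithm appears in Fig. 1. It uses the parameter
$$\lambda(q)=\frac{(1-2q)\,I(q)}{2q(1-q)\,\Phi^{-1}(1-q)}\quad(q\ne\tfrac12),\qquad \lambda(\tfrac12)=\frac2\pi .$$
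From here to the end of Sect. 6 we write $\alpha=\alpha(q)$ and $\lambda=\lambda(q)$.

> **Algorithm** TWO-THRESHOLDS
>
> 1. **(Relax and condition)** Sample $p$ and $v_1,\dots,v_n$ as in Lemma 1.
> 2. **(Rotate)** Let $v_i'=\dfrac{\sqrt\alpha\;v_i}{\lambda I(p_i)+(1-\lambda)I(q)}$.
> 3. **(Project)** Draw a standard Gaussian vector $g$ and standard Gaussians $\zeta_1,\dots,\zeta_n$, all independent. Let $Y_i=v_i'\cdot g+\sqrt{1-\|v_i'\|^2}\,\zeta_i$.
> 4. **(Threshold)** Toss a coin that shows heads with probability $\lambda$. On heads let $\pi_i=p_i$ for all $i$. On tails let $\pi_i=q$ for all $i$. Let $x_i=1$ if $Y_i>\Phi^{-1}(1-\pi_i)$, and $x_i=0$ otherwise.
> 5. **(Fix the size)** Output the $qn$ indices $i$ with the largest values of $u_i\cdot F(x)$.

**Fig. 1.** An algorithm for every convex problem PSD $(a,b,c,d;q)$.

Step 3 requires $\|v_i'\|\le1$. This is shown in the next section.

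## 5 The Functions $I(p)$, $\alpha(q)$ and $\lambda(q)$

**Lemma 2.** *We have $\alpha\le\lambda<1$, and for every $0\le p\le1$,*
$$\lambda I(p)+(1-\lambda)I(q)\ \ge\ \sqrt{\alpha\,p(1-p)} .$$

*Proof.* All the quantities involved are unchanged by $p\mapsto1-p$ and by $q\mapsto 1-q$, so assume $p,q\le\frac12$. Put $\sigma=\sqrt{p(1-p)}$, and define $G$ on $[0,\frac12]$ by $G(\sigma)=I(p)$. We first show that $G$ is strictly convex.

For $0<p<\frac12$ let $s=\Phi^{-1}(1-p)>0$ and $\theta=1-2p=2\Phi(s)-1$. Since $I'(p)=s$ and $2\sigma=\sqrt{1-\theta^2}$,
$$G'(\sigma)=\frac{2\sigma s}{1-2p}=\frac{s\sqrt{1-\theta^2}}{\theta},\qquad \frac{d}{ds}\ln G'(\sigma)=\frac1s-\frac{2\varphi(s)}{\theta(1-\theta^2)} .$$
The last expression is negative exactly when $K(s)=2s\varphi(s)-\theta(1-\theta^2)$ is positive. Now $K(0)=K(\infty)=0$, and
$$K'(s)=2\varphi(s)(3\theta^2-s^2).$$
The quotient $\theta/s$ decreases strictly from $\sqrt{2/\pi}>1/\sqrt3$ to $0$. Hence $K$ first increases and then decreases, and $K>0$ on $(0,\infty)$. So $G'$ is strictly decreasing in $s$, and therefore strictly increasing in $\sigma$. Its limit at $\sigma=\frac12$ is $\sqrt{\pi/2}$.

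Let $\tau=\sqrt{q(1-q)}$. The definitions give
$$\sqrt\alpha=\frac{G(\tau)}{\tau},\qquad \lambda=\frac{G(\tau)}{\tau G'(\tau)},$$
also when $q=\frac12$. Strict convexity and $G(0)=0$ imply $\lambda<1$. As $G$ lies above its tangent at $\tau$,
$$\lambda G(\sigma)+(1-\lambda)G(\tau)\ \ge\ G(\tau)+\lambda G'(\tau)(\sigma-\tau)=\sqrt\alpha\,\sigma .$$

Finally, $\lambda=\alpha$ when $q=\frac12$. For $q<\frac12$ and $t=\Phi^{-1}(1-q)$, we have $\lambda/\alpha=(2\Phi(t)-1)/(2t\varphi(t))\ge1$, because $\varphi\ge\varphi(t)$ on $[-t,t]$. $\square$

## 6 The Performance Ratio of the Algorithm

We show that the point $x$ of step 4 has a large value, that it has nearly the right size, and that step 5 then loses little.

**Lemma 3.** $\mathbb E\|F(x)\|^2\ge\alpha\,\mathrm{OPT}$.

*Proof.* Fix the outcome of step 1. Each $Y_i$ is a standard Gaussian, and $\mathbb E[g\mid Y_i]=Y_iv_i'$. Given the coin, we have $\mathbb E[x_i]=\pi_i$ and $\mathbb E[x_iY_i]=I(\pi_i)$. Therefore
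$$\mathbb E[x_i\,g]=\big(\lambda I(p_i)+(1-\lambda)I(q)\big)v_i'=\sqrt\alpha\,v_i,\qquad \mathbb E[F(x)\mid\text{heads}]=F(p).$$
The variable $\mathbf 1_{\text{heads}}/\sqrt\lambda$ and the coordinates $g_1,g_2,\dots$ of $g$ form an orthonormal system. Bessel's inequality, applied to each coordinate of $F(x)$, gives
$$\mathbb E\|F(x)\|^2\ \ge\ \lambda\|F(p)\|^2+\sum_l\big\|\mathbb E[F(x)g_l]\big\|^2=\lambda\|F(p)\|^2+\alpha\sum_{i,j}(u_i\cdot u_j)(v_i\cdot v_j).$$
Now use $\lambda\ge\alpha$, average over step 1, and apply Lemma 1. $\square$

Let $\bar x=\frac1n\sum_i x_i$ and $\eta=|\bar x-q|/\min\{q,1-q\}$.

**Lemma 4.** $\mathbb E\,\eta^2=O_q(R^{-1/2}+n^{-1})$.

*Proof.* Fix the outcome of step 1 and the coin. On either side of the coin $\mathbb E\,\bar x=q$. For $i\ne j$ the Gaussians $Y_i,Y_j$ have correlation $v_i'\cdot v_j'$. Expanding in Hermite polynomials, we get
$$|\mathrm{Cov}(x_i,x_j)|\le|v_i'\cdot v_j'|\le\frac{\alpha\,|v_i\cdot v_j|}{(1-\lambda)^2I(q)^2}.$$
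The diagonal terms contribute at most $1/n$ to the variance of $\bar x$. By Lemma 1 and Cauchy–Schwarz, the expected average of $|v_i\cdot v_j|$ is at most $R^{-1/2}$. $\square$

*Proof of Theorem 1.* Let $x^*$ be the indicator vector of the output, and put
$$x'=\frac{x-(\bar x-q)\mathbf 1+\eta q\mathbf 1}{1+\eta}.$$
The coordinates of $x'$ have average $q$. They lie in $[0,1]$, since $|\bar x-q|$ is at most both $\eta q$ and $\eta(1-q)$. Thus $x'\in P$. By (1), $F(x)=(1+\eta)F(x')-\eta F(q\mathbf 1)$, and so
$$\|F(x)-F(x')\|\le2\eta\sqrt{\mathrm{OPT}} .$$
Step 5 maximizes $z\mapsto F(z)\cdot F(x)$ over $P$. Hence
$$\|F(x^*)\|\,\|F(x)\|\ \ge\ F(x')\cdot F(x)\ \ge\ \|F(x)\|\big(\|F(x)\|-2\eta\sqrt{\mathrm{OPT}}\big).$$
It follows that
$$\|F(x^*)\|\ge\|F(x)\|-2\eta\sqrt{\mathrm{OPT}}, \tag{2}$$
which is also trivially true when $F(x)=0$. By Minkowski's inequality and Lemma 3,
$$\big(\mathbb E\|F(x^*)\|^2\big)^{1/2}\ge\Big(\sqrt\alpha-2(\mathbb E\,\eta^2)^{1/2}\Big)\sqrt{\mathrm{OPT}} .$$
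By Lemma 4 the ratio is at least $\alpha-\epsilon$ once $R$ and $n$ exceed a constant depending on $q$ and $\epsilon$. Smaller instances are solved by enumeration. $\square$

## 7 A Matching Hardness Result

Theorem 2 is a consequence of the following gap.

**Theorem 4.** *Fix a rational $0<q<1$ and $\epsilon>0$. There is a randomized reduction, with running time $2^{\sqrt m\,\mathrm{polylog}\,m}$, that maps a 3-CNF formula with $m$ clauses to rational vectors $u_1,\dots,u_n$, with $\sum_iu_i=0$ and $qn$ an integer. With probability at least $0.9$:*

*(i) If the formula is satisfiable, there are $\lfloor 1/q\rfloor$ disjoint sets $S$ of size $qn$, each satisfying*
$$\Big\|\frac1n\sum_{i\in S}u_i\Big\|\ge\sqrt{q(1-q)}-\epsilon .$$

*(ii) If the formula is unsatisfiable, every set $S$ of size $qn$ satisfies*
$$\Big\|\frac1n\sum_{i\in S}u_i\Big\|\le I(q)+\epsilon .$$

Throughout this section, norms of tensors are Euclidean.

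### 7.1 Two known results

The first result is the two-prover protocol of Harrow and Montanaro [HM13], which builds on [ABDFS09]. It has perfect completeness, and its soundness can be amplified. We state it in terms of the operator that describes acceptance.

**Theorem A** ([HM13]). *For every $\delta>0$, a 3-CNF formula with $m$ clauses can be mapped, in time $\mathrm{poly}(N)$ with $N=2^{\sqrt m\,\mathrm{polylog}\,m}$, to a Hermitian operator $0\preceq M\preceq\mathrm{Id}$ on $\mathbb C^N\otimes\mathbb C^N$ with the following properties. If the formula is satisfiable, then $M(\psi\otimes\chi)=\psi\otimes\chi$ for some unit vectors $\psi,\chi$. Otherwise, $\langle\psi\otimes\chi,M(\psi\otimes\chi)\rangle\le\delta$ for all unit vectors $\psi,\chi$.*

For the second result, let $h_r$ be the Hermite polynomial of degree $r$, normalized to have unit Gaussian norm. Let $g$ be a standard Gaussian vector in a real Euclidean space $\mathcal E$. The *Hermite tensor* $H_r(g)\in\mathcal E^{\otimes r}$ is the symmetric tensor that satisfies
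$$\langle H_r(g),y^{\otimes r}\rangle=h_r(g\cdot y)\quad\text{for all unit }y\in\mathcal E.$$
For $r\ge1$ and a symmetric tensor $Z$, the variable $\langle H_r(g),Z\rangle$ has mean $0$ and variance $\|Z\|^2$. Such variables of different degrees are orthogonal. For $0<s<r$, let $Z^{(s)}$ be $Z$ viewed as a matrix, with $s$ of its indices labelling rows and the others labelling columns.

**Theorem B** ([NP05], [PT05]; see [NP12, Theorem 6.3.1]). *Fix $D$. Consider a sequence of random variables $\sum_{r=1}^D\langle H_r(g),Z_r\rangle$, where the space $\mathcal E$ and the symmetric tensors $Z_r$ vary along the sequence. Suppose that each $\|Z_r\|$ converges, and that the Frobenius norm of $Z_r^{(s)}(Z_r^{(s)})^{T}$ tends to $0$ whenever $0<s<r$. Then the sequence converges in distribution to a centered normal variable of variance $\sum_r\lim\|Z_r\|^2$.*

### 7.2 A real operator with one hidden direction

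**Lemma 5.** *From $M$ one can construct a real Euclidean space $\mathcal E$ of dimension $N^4$, and a self-adjoint operator $L$ on $\mathcal E\otimes\mathcal E$ of norm at most $1$, with the following properties. In the satisfiable case, $L(y\otimes y)=y\otimes y$ for some unit $y\in\mathcal E$. In the unsatisfiable case, $\|L(A\otimes B)\|\le\sqrt\delta\,\|A\|\,\|B\|$ for all $A,B\in\mathcal E$.*

*Proof.* Let $\mathcal E$ be the space of Hermitian operators on $\mathbb C^N\otimes\mathbb C^N$, with the Frobenius inner product. Then $\mathcal E\otimes\mathcal E$ is the space of Hermitian operators on $(\mathbb C^N)^{\otimes4}$. Let $\tilde M$ act as $M$ on the first and fourth factors, and as the identity on the others. Put $L(X)=\tilde MX\tilde M$. This is a self-adjoint contraction.

In the satisfiable case, let $y$ be the orthogonal projector onto $\psi\otimes\chi$. Since $\tilde M$ fixes $\psi\otimes\chi\otimes\psi\otimes\chi$, the operator $L$ fixes $y\otimes y$.

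In the unsatisfiable case, let $\|A\|=\|B\|=1$. Then $A^2$ and $B^2$ are positive semidefinite with trace $1$. Let $\rho$ and $\rho'$ be their reductions, by partial trace, to the first and the fourth factor. We have
$$\|L(A\otimes B)\|^2\le\|\tilde M(A\otimes B)\|^2=\mathrm{tr}\big(M^2(\rho\otimes\rho')\big)\le\mathrm{tr}\big(M(\rho\otimes\rho')\big)\le\delta,$$
because $\rho\otimes\rho'$ is a convex combination of projectors onto product vectors. $\square$

Let $L_{i,i+1}$ apply $L$ to positions $i$ and $i+1$ of $\mathcal E^{\otimes r}$. Define
$$Q_1=\mathrm{Id},\qquad Q_r=L_{r-1,r}\cdots L_{2,3}L_{1,2}.$$
These operators are contractions. In the satisfiable case $Q_r^Ty^{\otimes r}=y^{\otimes r}$.

**Lemma 6.** *In the unsatisfiable case, $\|Q_rX\|\le\sqrt\delta\,\|X\|$ for every $X\in\mathcal E^{\otimes r}$ that is a product of two tensors across some partition of the $r$ positions into two nonempty sets.*

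*Proof.* Let $i$ be the first position such that $i$ and $i+1$ lie on different sides. The operators applied before $L_{i,i+1}$ act within one side. They produce a product of two tensors $A,B$ across the same partition, with $\|A\|\,\|B\|\le\|X\|$. Say that $A$ contains position $i$.

Write $A=\sum_s A_s\otimes e_s$ and $B=\sum_tB_t\otimes e'_t$. Here $A_s$ and $B_t$ occupy positions $i$ and $i+1$, while $(e_s)$ and $(e'_t)$ are orthonormal bases for the remaining positions on each side. After $L_{i,i+1}$ is applied, the squared norm is
$$\sum_{s,t}\|L(A_s\otimes B_t)\|^2\le\delta\,\|A\|^2\|B\|^2 .$$
The remaining operators do not increase the norm. $\square$

### 7.3 Every linear form is almost Gaussian

For an integer $D$, let $\mathcal H=\bigoplus_{r=1}^D\mathcal E^{\otimes r}$, and define
$$u(g)=\big(Q_1H_1(g),\dots,Q_DH_D(g)\big)\in\mathcal H .$$
Then $\mathbb E\,u(g)=0$ and $\mathbb E\|u(g)\|^2\le\dim\mathcal H$. Below, $\zeta$ is a standard Gaussian and $z_+=\max\{z,0\}$.

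**Lemma 7.** *For every $D$, every real $t$ and every $\epsilon>0$ there is a $\delta>0$, independent of the formula, such that in the unsatisfiable case every $X\in\mathcal H$ with $\|X\|\le1$ satisfies*
$$\mathbb E\big(\langle u(g),X\rangle-t\big)_+\le\mathbb E(\zeta-t)_++\epsilon .$$

*Proof.* Write $X=(X_1,\dots,X_D)$. Let $\mathrm{Sym}$ denote averaging over all permutations of the positions. Since $H_r(g)$ is symmetric,
$$\langle u(g),X\rangle=\sum_{r=1}^D\langle H_r(g),Z_r\rangle,\qquad Z_r=\mathrm{Sym}\,Q_r^TX_r,\qquad\sum_r\|Z_r\|^2\le1 .$$
Let $0<s<r$, and take unit tensors $A\in\mathcal E^{\otimes s}$ and $B\in\mathcal E^{\otimes(r-s)}$. The tensor $\mathrm{Sym}(A\otimes B)$ is an average of unit tensors to which Lemma 6 applies. Hence
$$|\langle Z_r,A\otimes B\rangle|=|\langle X_r,Q_r\,\mathrm{Sym}(A\otimes B)\rangle|\le\sqrt\delta .$$
Thus $Z_r^{(s)}$ has operator norm at most $\sqrt\delta$ and Frobenius norm at most $1$. So $Z_r^{(s)}(Z_r^{(s)})^T$ has Frobenius norm at most $\sqrt\delta$.

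Suppose that the lemma fails. Take counterexamples with $\delta\to0$, and pass to a subsequence along which all the $\|Z_r\|$ converge. By Theorem B, $\langle u(g),X\rangle$ converges in distribution to $\sigma\zeta$, for some $0\le\sigma\le1$. These variables are bounded in $L^2$, so the left side of the claimed inequality tends to $\mathbb E(\sigma\zeta-t)_+$. By Jensen's inequality this is at most $\mathbb E(\zeta-t)_+$, a contradiction. $\square$

### 7.4 The reduction

*Proof of Theorem 4.* Assume $\epsilon<\sqrt{q(1-q)}$. We prove the theorem with $6\epsilon$ in place of $\epsilon$.

*Parameters.* Let $k=\lfloor1/q\rfloor$ and $t=\Phi^{-1}(1-q)$. Choose disjoint intervals $J_1,\dots,J_k\subset\mathbb R$ of Gaussian measure $q$, and expand
$$\mathbf 1_{J_\ell}=q+\sum_{r\ge1}f_{\ell r}h_r,\qquad\text{so that}\quad\sum_{r\ge1}f_{\ell r}^2=q(1-q).$$
Choose $D$ so that $s_\ell=(\sum_{r=1}^Df_{\ell r}^2)^{1/2}\ge\sqrt{q(1-q)}-\epsilon$ for every $\ell$. Then choose $\delta$ as in Lemma 7. Both $D$ and $\delta$ depend only on $q$ and $\epsilon$.

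*Construction.* Apply Theorem A and Lemma 5. Take the least $n\ge(100/\epsilon)^2\dim\mathcal H$ for which $qn$ is an integer and which exceeds a sufficiently large constant. Sample independent standard Gaussian points $g_1,\dots,g_n\in\mathcal E$. Approximate each $u(g_i)$ within distance $\epsilon$ by a rational vector, and subtract the average of these rational vectors. Call the results $u_1,\dots,u_n$. The running time is $N^{O(D)}$.

We have $\mathbb E\|\frac1n\sum_iu(g_i)\|\le\sqrt{\dim\mathcal H/n}\le\epsilon/100$. So with probability at least $0.99$, $\|u_i-u(g_i)\|\le3\epsilon$ for all $i$. It remains to prove (i) and (ii) for the vectors $u(g_i)$, with error $3\epsilon$.

*The satisfiable case.* Let $X^\ell=\frac1{s_\ell}(f_{\ell r}\,y^{\otimes r})_{r=1}^D$, a unit vector of $\mathcal H$. Then
$$\langle u(g),X^\ell\rangle=P_\ell(g\cdot y),\qquad\text{where}\quad P_\ell=\frac1{s_\ell}\sum_{r=1}^Df_{\ell r}h_r .$$
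Moreover $\mathbb E[\mathbf 1_{J_\ell}(\zeta)P_\ell(\zeta)]=s_\ell$ and $\mathbb E\,P_\ell(\zeta)^2=1$.

The numbers $g_i\cdot y$ are independent standard Gaussians. Put $S_\ell'=\{i:g_i\cdot y\in J_\ell\}$. By Chebyshev's inequality, with probability at least $0.99$ we have, for every $\ell$,
$$\big||S'_\ell|-qn\big|\le n^{2/3},\qquad\frac1n\sum_{i\in S_\ell'}P_\ell(g_i\cdot y)\ge s_\ell-\epsilon,\qquad\frac1n\sum_{i=1}^nP_\ell(g_i\cdot y)^2\le2 .$$
Remove elements from the sets that are too large, and then fill the others with unused elements. This gives disjoint sets $S_\ell$ of size $qn$ with $|S_\ell\triangle S'_\ell|\le n^{2/3}$. By Cauchy–Schwarz, the middle average changes by at most $\sqrt{2n^{-1/3}}\le\epsilon$. Hence
$$\Big\|\frac1n\sum_{i\in S_\ell}u(g_i)\Big\|\ge\frac1n\sum_{i\in S_\ell}\langle u(g_i),X^\ell\rangle\ge\sqrt{q(1-q)}-3\epsilon .$$

*The unsatisfiable case.* Let
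$$\Delta=\sup_{\|X\|\le1}\Big[\frac1n\sum_{i=1}^n\big(\langle u(g_i),X\rangle-t\big)_+-\mathbb E\big(\langle u(g),X\rangle-t\big)_+\Big].$$
Taking $X=0$ shows that $\Delta\ge0$. The function $z\mapsto(z-t)_+$ is 1-Lipschitz. By symmetrization and the contraction principle [LT91, Chapter 4], with independent uniform signs $\xi_i$,
$$\mathbb E\,\Delta\le2\,\mathbb E\Big\|\frac1n\sum_i\xi_iu(g_i)\Big\|\le2\sqrt{\frac{\dim\mathcal H}n}\le\frac\epsilon{50}.$$
Thus $\Delta\le\epsilon$ with probability at least $0.98$. In that event, Lemma 7 shows that every $S$ of size $qn$ and every unit $X$ satisfy
$$\frac1n\sum_{i\in S}\langle u(g_i),X\rangle\le qt+\frac1n\sum_{i=1}^n\big(\langle u(g_i),X\rangle-t\big)_+\le qt+\mathbb E(\zeta-t)_++2\epsilon .$$
Since $\mathbb E(\zeta-t)_+=\varphi(t)-qt$, the right side equals $I(q)+2\epsilon$. Taking the supremum over $X$ completes the proof. $\square$

*Proof of Theorem 2.* Let $w_{ij}=u_i\cdot u_j$ for the vectors of Theorem 4. As these vectors sum to zero, the value of a set $S$ is
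$$(a+d-b-c)\,\Big\|\sum_{i\in S}u_i\Big\|^2,$$
and the coefficient is positive. Choose the error in Theorem 4 so small that the value allowed by (ii) is less than $\alpha(q)+\frac\epsilon2$ times the value guaranteed by (i).

An algorithm with ratio $\alpha(q)+\epsilon$ reaches $(\alpha(q)+\frac\epsilon2)\mathrm{OPT}$ with probability at least $\frac\epsilon2$. Running it $O(1/\epsilon)$ times therefore decides satisfiability with bounded error. The input size $s$ satisfies $\log s\le\sqrt m\,\mathrm{polylog}\,m$, so $s^{O(\log^{1-\gamma}s)}=2^{o(m)}$. This contradicts randomized ETH. $\square$

For $q=\frac12$, the weaker assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$ already excludes polynomial time. Given vectors $z_1,\dots,z_n$, consider the $2n$ vectors $\pm z_i$. Their sums over bisections have the form $\sum_i\xi_iz_i$ with $\xi_i\in\{-1,0,1\}$, and every sign vector occurs. By convexity the longest such sum is attained at a sign vector, so the hardness result of [BRS17] applies.

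## 8 Partitions into Many Equal Parts

*Proof of Theorem 3.* For the hardness, take $q=1/k$ in Theorem 4. In case (i) the $k$ sets form a feasible partition. In case (ii) the bound holds for every part of every feasible partition. The proof of Theorem 2 now applies without change.

For the algorithm, represent a partition by an $n\times k$ matrix $x$. Let $P$ be the polytope of nonnegative matrices with row sums $1$ and column sums $n/k$. Its vertices are the feasible partitions. After centering as in Sect. 4, the objective is $\|F(x)\|^2$, where
$$F(x)=\Big(u_0+\sum_ix_{i\ell}u_i\Big)_{\ell=1}^k,\qquad\sum_{i=1}^nu_i=0 .$$
Sample $p$ and $C^1,\dots,C^k$ as in Lemma 8 of Appendix A. Choose vectors with $v_i\cdot v_j=\sum_\ell C^\ell_{ij}$. They satisfy $\|v_i\|\le1$.

Let $\mu$ be the expected maximum of $k$ independent standard Gaussians, and let $\beta=\mu^2/k$. Then $\beta\le\frac{2\ln k}k<1$ and $\beta\sim\frac{2\ln k}k$. Draw independent standard Gaussian vectors $g_1,\dots,g_k$ and scalars $\zeta_{i\ell}$. Independently toss a coin that shows heads with probability $\beta$. On heads put $x=p$. On tails assign each vertex $i$ to the part $\ell$ that maximizes
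$$Y_{i\ell}=v_i\cdot g_\ell+\sqrt{1-\|v_i\|^2}\,\zeta_{i\ell},$$
as in [FJ97]. Output a feasible partition $x^*$ that maximizes $F(x^*)\cdot F(x)$. This is a transportation problem.

By symmetry, $\mathbb E[x_{i\ell}Y_{i\ell}\mid\text{tails}]=\mu/k$. Hence $\mathbb E[x_{i\ell}\,g_\ell]=(1-\beta)\frac\mu kv_i$. Apply Bessel's inequality to the $\ell$-th block of $F(x)$, using $\mathbf 1_{\text{heads}}/\sqrt\beta$ and the coordinates of $g_\ell$. Summing over $\ell$, with $p$ and the $v_i$ fixed, we obtain
$$\mathbb E\|F(x)\|^2\ge\beta\|F(p)\|^2+\beta(1-\beta)^2\sum_{i,j}(u_i\cdot u_j)(v_i\cdot v_j).$$
By Lemma 8, the overall expectation is at least $\beta(1-\beta)^2\,\mathrm{OPT}$.

Let $\bar x_\ell$ be the average of column $\ell$, and let $\eta=k\max_\ell|\bar x_\ell-\frac1k|$. On heads $\eta=0$. On tails $\mathbb E\,\bar x_\ell=\frac1k$, and the Hermite expansion gives $|\mathrm{Cov}(x_{i\ell},x_{j\ell})|\le|v_i\cdot v_j|$ for $i\neq j$. So $\mathbb E\,\eta^2=O_k(R^{-1/2}+n^{-1})$.

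The matrix with entries
$$x'_{i\ell}=\frac{x_{i\ell}-(\bar x_\ell-\frac1k)+\frac\eta k}{1+\eta}$$
lies in $P$. Also $F(x)=(1+\eta)F(x')-\eta F(\frac1k\mathbf 1)$, where $\mathbf 1$ is now the all-ones matrix. This yields (2) exactly as before. The ratio is therefore arbitrarily close to $\beta(1-\beta)^2=(2-o_k(1))\frac{\ln k}k$. $\square$

## 9 Concluding Remarks

Under randomized ETH, every convex problem of the $(a,b,c,d)$ family with positive semidefinite weights has the same best ratio $\alpha(q)$, and one algorithm approaches it. Equivalently, the best ratio for the length of the longest sum of $qn$ out of $n$ vectors is $\sqrt{\alpha(q)}$.

We do not know whether Theorem 2 holds for all $q$ under $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Every step after Theorem A takes polynomial time, so a polynomial size version of Theorem A would suffice.

The main open question is whether the gap of Theorem 4 can be realized by the top eigenspace of a graph with nonnegative weights. Our construction needs negative weights in order to suppress the unwanted polynomials.

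## A The Conditioning Step

For completeness we include the argument of [RT12] and [BRS11], in the form that we use.

Prescribe part sizes $n_1,\dots,n_k$ with sum $n$. A *fractional partition* is a nonnegative $n\times k$ matrix with row sums $1$ and column sums $n_1,\dots,n_k$. Let
$$f(x)=\sum_{\ell=1}^k\Big\|u_{0\ell}+\sum_ix_{i\ell}u_{i\ell}\Big\|^2,$$
and let $\mathrm{OPT}$ be its maximum over integral partitions. Lemma 1 follows from the next lemma by taking $k=2$, setting all the vectors $u_{i2}$ to zero, and factoring $C^1$ as a Gram matrix.

**Lemma 8.** *For fixed $k$ and $R$ one can sample, in polynomial time, a fractional partition $p$ and positive semidefinite matrices $C^1,\dots,C^k$ with $C^\ell_{ii}=p_{i\ell}(1-p_{i\ell})$, such that*
$$\mathbb E\Big[f(p)+\sum_\ell\sum_{i,j}C^\ell_{ij}\,u_{i\ell}\cdot u_{j\ell}\Big]\ge\mathrm{OPT},\qquad\mathbb E\Big[\frac1{n^2}\sum_\ell\sum_{i,j}(C^\ell_{ij})^2\Big]\le\frac1R .$$

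*Proof.* Find a pseudo-expectation $\tilde{\mathbb E}$ of degree $2R+2$ that maximizes $\tilde{\mathbb E}f$, subject to the identities
$$x_{i\ell}^2=x_{i\ell},\qquad x_{i\ell}x_{i\ell'}=0\ \ (\ell\ne\ell'),\qquad\sum_\ell x_{i\ell}=1,\qquad\sum_ix_{i\ell}=n_\ell .$$
This is a semidefinite program of polynomial size, and its value is at least $\mathrm{OPT}$.

Any pseudo-expectation of degree at least 2 that obeys these identities defines
$$p_{i\ell}=\tilde{\mathbb E}x_{i\ell},\qquad C^\ell_{ij}=\tilde{\mathbb E}[x_{i\ell}x_{j\ell}]-p_{i\ell}p_{j\ell}.$$
The matrix $p$ is a fractional partition, and each $C^\ell$ is positive semidefinite with the stated diagonal. The expression in the first bracket of the lemma equals $\tilde{\mathbb E}f$.

A conditioning step chooses a uniformly random vertex $j$, and then a part $\ell$ with probability $p_{j\ell}$. It replaces $\tilde{\mathbb E}[\,\cdot\,]$ by $\tilde{\mathbb E}[\,\cdot\;x_{j\ell}]/p_{j\ell}$. The step preserves the identities and lowers the degree by two. It leaves the pseudo-expectation unchanged on average, so the first inequality holds after any number of steps up to $R$.

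Given $j$, the change in $p_{i\ell}$ has mean zero, and it equals $C^\ell_{ij}/p_{j\ell}$ with probability $p_{j\ell}$. (If $p_{j\ell}=0$, then $C^\ell_{ij}=0$.) Hence $p_{i\ell}^2$ increases in expectation by at least $(C^\ell_{ij})^2$. The potential $\frac1n\sum_{i,\ell}p_{i\ell}^2$ therefore increases in expectation by at least $\frac1{n^2}\sum_\ell\sum_{i,j}(C^\ell_{ij})^2$ in each step.

The potential stays in $[0,1]$, so the expected increases over $R$ steps sum to at most $1$. Stopping after a number of steps chosen uniformly from $\{0,\dots,R-1\}$ gives the second inequality. $\square$
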